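\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,color,framed,enumerate}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\definecolor{shadecolor}{gray}{0.88}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prp}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\bs}{\boldsymbol{\sigma}}
\newcommand{\bt}{\boldsymbol{\tau}}
\newcommand{\be}{\boldsymbol{\eta}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\GS}{\mathrm{GS}}
\newcommand{\piG}{\pi^{\scriptscriptstyle\rm G}_\infty}
\newcommand{\TV}[1]{\|#1\|_{\scriptscriptstyle\rm TV}}
\newcommand{\rhoTM}{\rho_{\scriptscriptstyle\rm TM}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}

\title{Decreasing weights and simulated annealing for\\
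the stochastic cellular automata}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stochastic cellular automata search for the ground states of an Ising
Hamiltonian on a graph $G=(V,E)$ by resampling every spin at every step.
Fukushima-Kimura, Handa, Kamakura, Kamijima, Kawamura and Sakai showed that this
dynamics (i) mixes in $O(\log|V|)$ steps at high temperature, and (ii) converges
to the uniform law on the ground states under logarithmic cooling. We give
short, self-contained proofs of both theorems, with the original hypotheses and
constants. The main simplification is in (ii). Before normalization, the
equilibrium weights decrease as the system cools, and transition matrices
preserve inequalities. This observation replaces both the strong-ergodicity
theorem for inhomogeneous chains and the differentiation of the equilibrium
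measure.
\end{abstract}

\section{Introduction and main results}

Many combinatorial optimization problems can be written as the minimization of
an Ising energy \cite{lucas}. Let $G=(V,E)$ be a finite simple graph, let
$\{h_x\}_{x\in V}$ be real external fields, and let $J=[J_{x,y}]_{V\times V}$ be
a real symmetric matrix that vanishes off the edges. In particular, $J_{x,x}=0$.
The energy of $\bs\in\Omega=\{\pm1\}^V$ and the cavity field at $x$ are
\begin{align}\label{eq:H}
H(\bs)=-\frac12\sum_{x,y\in V}J_{x,y}\sigma_x\sigma_y-\sum_{x\in V}h_x\sigma_x,
\qquad
\tilde h_x(\bs)=\sum_{y\in V}J_{x,y}\sigma_y+h_x.
\end{align}
We write $\GS$ for the set of ground states, i.e., of minimizers of $H$ on
$\Omega$, and $\piG$ for the uniform distribution on $\GS$.

Simulated annealing \cite{kgv} looks for $\GS$ by running a Markov chain while
lowering its temperature. For single-spin-flip chains, convergence under
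logarithmic cooling is classical \cite{gg,hajek,mrs}. The stochastic cellular
automata (SCA), studied in \cite{dss,source}, update all spins in parallel.
Given pinning parameters $\bq=\{q_x\}_{x\in V}$, set
\begin{align}\label{eq:Htilde}
\tilde H(\bs,\bt)=-\frac12\sum_{x,y\in V}J_{x,y}\sigma_x\tau_y
-\frac12\sum_{x\in V}h_x(\sigma_x+\tau_x)-\frac12\sum_{x\in V}q_x\sigma_x\tau_x.
\end{align}
At inverse temperature $\beta\ge0$, the SCA has the transition matrix
\begin{align}\label{eq:P}
P_\beta(\bs,\bt)
=\frac{e^{-\beta\tilde H(\bs,\bt)}}{\sum_{\be}e^{-\beta\tilde H(\bs,\be)}}
=\prod_{x\in V}\frac{e^{\frac\beta2(\tilde h_x(\bs)+q_x\sigma_x)\tau_x}}
{2\cosh\big(\frac\beta2(\tilde h_x(\bs)+q_x\sigma_x)\big)}.
\end{align}
By the symmetry of $\tilde H$, its equilibrium distribution is
$\pi_\beta(\bs)\propto\sum_{\bt}e^{-\beta\tilde H(\bs,\bt)}$. We compare
probability measures on $\Omega$ in total variation,
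\begin{align*}
\TV{\mu-\nu}=\frac12\sum_{\bs}|\mu(\bs)-\nu(\bs)|
=\sum_{\bs}\big(\nu(\bs)-\mu(\bs)\big)^+.
\end{align*}
For annealing, one imposes the condition of Okuyama, Sonobe, Kawarabayashi and
Yamaoka \cite{osky}: for some $C\subset V$,
\begin{align}\label{eq:pin}
q_x\ge
\begin{cases}
\displaystyle\sum_{y\in V}|J_{x,y}|-\frac12\sum_{y\in C}|J_{x,y}|&[x\in C],\\[1pc]
\lambda/2&[x\notin C],
\end{cases}
\end{align}
where $\lambda$ denotes the top eigenvalue of $-J$.

We reprove the two theorems of Fukushima-Kimura, Handa, Kamakura, Kamijima,
Kawamura and Sakai \cite{source}, keeping their numbering:
\begin{enumerate}[(i)]
\item At a fixed, high enough temperature, the SCA mixes in $O(\log|V|)$ steps
(Theorem~\ref{thm:mix}).
\item Under \eqref{eq:pin} and an explicit schedule $\beta_t\propto\log t$, the
law of the SCA tends to $\piG$, uniformly in the initial distribution
(Theorem~\ref{thm:SA}).
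\end{enumerate}

Our main concern is (ii). The proof in \cite{source} follows the usual route
\cite{af,bremaud,gg,mrs}. It shows that the distances between successive
equilibrium measures are summable, by studying the sign of a derivative in
$\beta$, and then invokes a theorem that turns weak ergodicity into strong
ergodicity. The limit is identified by quoting \cite{osky}.

We leave the equilibrium measures unnormalized. Once the energy is shifted to
have minimum zero, the equilibrium weights $w_t$ at time $t$ decrease pointwise,
and hence
\begin{align}\label{eq:idea}
w_t\,P_{\beta_{t+1}}\ \ge\ w_{t+1}P_{\beta_{t+1}}\ =\ w_{t+1}.
\end{align}
This inequality can be iterated without accumulating any error. It shows that a
chain started in equilibrium at a low temperature stays close to $\piG$ forever,
however fast it is cooled afterwards. Slow cooling is then needed only to forget
the initial state. We also prove what is needed from \eqref{eq:pin}, so no
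result of \cite{source}, \cite{osky} or \cite{bremaud} is used.

Section~\ref{sec:mix} treats (i), where our change is modest.
Section~\ref{sec:SA} treats (ii) and can be read on its own.
Section~\ref{sec:comp} compares the proofs with earlier ones and credits their
ingredients.

\section{Mixing time at high temperature}\label{sec:mix}

The goal of this section is to bound the mixing time
\begin{align*}
t_{\rm mix}(\varepsilon)=\min\Big\{t\ge0:
\max_{\bs}\TV{P_\beta^t(\bs,\cdot)-\pi_\beta}\le\varepsilon\Big\},
\qquad\varepsilon\in(0,1].
\end{align*}
Let $D_{\bs,\bt}=\{x\in V:\sigma_x\ne\tau_x\}$, and let $\rhoTM(\mu,\nu)$ be the
infimum of $\mE|D_{X,Y}|$ over all couplings $(X,Y)$ of $\mu$ and $\nu$. Here we
assume only that $\bq$ is non-negative. Put $K=J+\operatorname{diag}(\bq)$ and
\begin{align}\label{eq:r}
r=\max_{x\in V}\sum_{y\in V}\tanh\frac{\beta|K_{x,y}|}2
=\max_{x\in V}\bigg(\tanh\frac{\beta q_x}2
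+\sum_{y\in V}\tanh\frac{\beta|J_{x,y}|}2\bigg).
\end{align}
Take independent random variables $\{U_x\}_{x\in V}$, uniform on $[-1,1]$, and
define a random map $F:\Omega\to\Omega$ by
\begin{align*}
F(\bs)_x=+1\quad\Longleftrightarrow\quad
U_x\le m_x(\bs):=\tanh\Big(\frac\beta2\big((K\bs)_x+h_x\big)\Big).
\end{align*}
By \eqref{eq:P}, the law of $F(\bs)$ is $P_\beta(\bs,\cdot)$.

\begin{shaded}
\begin{prp}\label{prp:map}
For all $\bs,\bt\in\Omega$, we have $\mE|D_{F(\bs),F(\bt)}|\le r|D_{\bs,\bt}|$.
\end{prp}
\end{shaded}

\begin{proof}
For real $u$ and $v$,
\begin{align*}
\frac{|\tanh u-\tanh v|}2=\frac{\sinh|u-v|}{\cosh(u+v)+\cosh(u-v)}
\le\frac{\sinh|u-v|}{1+\cosh(u-v)}=\tanh\frac{|u-v|}2.
\end{align*}
As $\tanh$ is increasing and subadditive on $[0,\infty)$, it follows that
\begin{align*}
\mP\big(F(\bs)_x\ne F(\bt)_x\big)=\frac{|m_x(\bs)-m_x(\bt)|}2
\le\sum_{y\in D_{\bs,\bt}}\tanh\frac{\beta|K_{x,y}|}2.
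\end{align*}
Now sum over $x$ and use the symmetry of $K$.
\end{proof}

Iterating the map gives \cite[Theorem~2.2]{source}.

\begin{shaded}
\begin{thm}\label{thm:mix}
Let $\bq$ be non-negative and suppose that $r<1$. Then, for arbitrary external
fields, all $\bs,\bt\in\Omega$ and all $t\ge1$,
\begin{align*}
\rhoTM\big(P_\beta(\bs,\cdot),P_\beta(\bt,\cdot)\big)\le r|D_{\bs,\bt}|,
\qquad
\TV{P_\beta^t(\bs,\cdot)-\pi_\beta}\le r^t|V|.
\end{align*}
Thus equilibrium is reached in one step if $r=0$, and otherwise
\begin{align*}
t_{\rm mix}(\varepsilon)\le
\bigg\lceil\frac{\log|V|-\log\varepsilon}{\log(1/r)}\bigg\rceil.
\end{align*}
\end{thm}
\end{shaded}

\begin{proof}
The first bound follows from Proposition~\ref{prp:map}. Next, let $X_0=\bs$ and
$Y_0\sim\pi_\beta$, and at each step apply the same fresh copy of $F$ to both
configurations. Then $X_t\sim P_\beta^t(\bs,\cdot)$ and $Y_t\sim\pi_\beta$, so
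\begin{align*}
\TV{P_\beta^t(\bs,\cdot)-\pi_\beta}\le\mP(X_t\ne Y_t)\le\mE|D_{X_t,Y_t}|\le r^t|V|.
\end{align*}
Solving $r^t|V|\le\varepsilon$ for $t$ finishes the proof.
\end{proof}

\section{Simulated annealing via decreasing weights}\label{sec:SA}

We now turn to convergence under logarithmic cooling. Shift the pair energy by a
constant, and define the weights and their total mass:
\begin{gather*}
\cE(\bs,\bt)=\tilde H(\bs,\bt)+\frac12\sum_{x\in V}q_x-\min_\Omega H,\\
w_\beta(\bs)=\sum_{\bt}e^{-\beta\cE(\bs,\bt)},\qquad
Z_\beta=\sum_{\bs}w_\beta(\bs).
\end{gather*}
Then $w_\beta=Z_\beta\pi_\beta$ and
\begin{align}\label{eq:balance}
w_\beta(\bs)P_\beta(\bs,\bt)=e^{-\beta\cE(\bs,\bt)}.
\end{align}
Since $\cE$ is symmetric, summing over $\bs$ gives $w_\beta P_\beta=w_\beta$.

Note that \eqref{eq:pin} implies
\begin{align}\label{eq:qJ}
q_x\ge\tfrac12|J_{x,y}|\ge0\qquad[x,y\in V].
\end{align}
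This is clear for $x\in C$. For $x\notin C$, testing $-J$ on the vectors $e_x$
and $e_x\pm e_y$ shows that $\lambda\ge|J_{x,y}|$.

\begin{shaded}
\begin{prp}\label{prp:weights}
Assume \eqref{eq:pin}. As $\beta\uparrow\infty$, the weights $w_\beta$ are
pointwise non-increasing and converge to $Z_\infty\piG$, where
$Z_\infty=\lim_{\beta\uparrow\infty}Z_\beta\ge1$.
\end{prp}
\end{shaded}

\begin{proof}
Let $\ba=(\bs+\bt)/2$ and $\bb=(\bs-\bt)/2$, and extend $H$ to $\mathbb R^V$ by
the formula \eqref{eq:H}. From $\bs\cdot J\bt=\ba\cdot J\ba-\bb\cdot J\bb$ and
$\sigma_x\tau_x=1-2b_x^2$, we get
\begin{align}\label{eq:midpoint}
\cE(\bs,\bt)=\Big[H(\ba)-\min_\Omega H\Big]
+\Big[\frac12\,\bb\cdot J\bb+\sum_{x\in V}q_xb_x^2\Big].
\end{align}
As $H$ is affine in each coordinate, $H(\ba)$ is the average of $H(\be)$ over
all $\be\in\prod_x\{\sigma_x,\tau_x\}$, one of which is $\bs$. So the first
bracket is non-negative, and it is positive if $\bs\notin\GS$. The second
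bracket is also non-negative. Indeed, by the definition of $\lambda$, the
relation $|b_x|=b_x^2\le1$ and \eqref{eq:pin},
\begin{align*}
-\frac12\,\bb\cdot J\bb
&=-\frac12\sum_{x,y\notin C}J_{x,y}b_xb_y
-\sum_{x\in C}b_x\Big(\sum_{y\notin C}J_{x,y}b_y
+\frac12\sum_{y\in C}J_{x,y}b_y\Big)\\
&\le\frac\lambda2\sum_{x\notin C}b_x^2+\sum_{x\in C}q_xb_x^2
\ \le\ \sum_{x\in V}q_xb_x^2.
\end{align*}
Hence $w_\beta(\bs)$ is non-increasing in $\beta$, and tends to $0$ if
$\bs\notin\GS$.

Let $\bs\in\GS$. Flipping the spin at $x$ changes $H$ by
$2\sigma_x\tilde h_x(\bs)$, so $\sigma_x\tilde h_x(\bs)=|\tilde h_x(\bs)|$.
Since $\cE(\bs,\bs)=0$, \eqref{eq:balance} and \eqref{eq:P} give
\begin{align*}
w_\beta(\bs)=\frac1{P_\beta(\bs,\bs)}
=\prod_{x\in V}\Big(1+e^{-\beta(|\tilde h_x(\bs)|+q_x)}\Big).
\end{align*}
A factor with $q_x>0$ tends to $1$. A factor with $q_x=0$ equals
$1+e^{-\beta|h_x|}$, by \eqref{eq:qJ}. The limit is therefore at least $1$ and
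is the same for all $\bs\in\GS$.
\end{proof}

Write $\delta(P)=\max_{\bs,\bt}\TV{P(\bs,\cdot)-P(\bt,\cdot)}$ for Dobrushin's
coefficient. The following is \cite[Theorem~3.2]{source}. To make the schedule
meaningful, we exclude from its second part the trivial case in which $J$, $h$
and $\bq$ all vanish.

\begin{shaded}
\begin{thm}\label{thm:SA}
Assume \eqref{eq:pin}. If $\{\beta_t\}_{t\ge1}$ is non-decreasing and tends to
infinity, then
\begin{align}\label{eq:static}
\sum_{t=1}^\infty\TV{\pi_{\beta_{t+1}}-\pi_{\beta_t}}<\infty,\qquad
\lim_{t\uparrow\infty}\TV{\pi_{\beta_t}-\piG}=0.
\end{align}
For the schedule
\begin{align}\label{eq:schedule}
\beta_t=\frac{\log t}\Gamma,\qquad\Gamma=\sum_{x\in V}\Gamma_x,\qquad
\Gamma_x=q_x+|h_x|+\sum_{y\in V}|J_{x,y}|,
\end{align}
we also have $\sum_{t=1}^\infty(1-\delta(P_{\beta_t}))=\infty$ and, for every
$j\ge1$,
\begin{align}\label{eq:dynamic}
\lim_{t\uparrow\infty}\sup_\mu
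\TV{\mu P_{\beta_j}P_{\beta_{j+1}}\cdots P_{\beta_t}-\piG}=0,
\end{align}
where $\mu$ ranges over the probability measures on $\Omega$.
\end{thm}
\end{shaded}

\begin{proof}
We abbreviate the subscript $\beta_t$ to $t$. For probability measures $\mu,\nu$
and numbers $Z\ge Z'\ge1$,
\begin{align}\label{eq:dom}
Z\mu\ge Z'\nu\ \text{ pointwise}\quad\Longrightarrow\quad\TV{\mu-\nu}\le Z-Z',
\end{align}
because $(\nu-\mu)^+\le(1-Z'/Z)\nu\le(Z-Z')\nu$. By
Proposition~\ref{prp:weights}, we have $w_t\ge w_{t+1}\ge Z_\infty\piG$, so
\begin{align*}
\TV{\pi_{t+1}-\pi_t}\le Z_t-Z_{t+1},\qquad\TV{\pi_t-\piG}\le Z_t-Z_\infty.
\end{align*}
The first bound telescopes and the second tends to $0$, which proves
\eqref{eq:static}.

Multiplication by a transition matrix preserves pointwise inequalities. Thus
\eqref{eq:idea} holds, and by induction
$w_sP_{s+1}\cdots P_t\ge w_t\ge Z_\infty\piG$ for all $t\ge s$. By
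\eqref{eq:dom} again,
\begin{align}\label{eq:stay}
\TV{\pi_sP_{s+1}\cdots P_t-\piG}\le Z_s-Z_\infty.
\end{align}

Now assume \eqref{eq:schedule}. The factor at $x$ in \eqref{eq:P} has the form
$e^u/(2\cosh u)\ge\frac12e^{-2|u|}$ with $2|u|\le\beta\Gamma_x$. So every entry
of $P_t$ is at least $2^{-|V|}/t$. Subtracting this constant from every entry
does not change $(\mu-\nu)P_t$, and leaves a non-negative matrix with row sums
$1-1/t$. Therefore
\begin{align}\label{eq:forget}
\TV{\mu P_t-\nu P_t}\le\frac{t-1}t\,\TV{\mu-\nu}.
\end{align}
Taking point masses gives $1-\delta(P_t)\ge1/t$, whose sum diverges. Finally, for
$j\le s\le t$, start from the two measures $\mu P_j\cdots P_s$ and $\pi_s$, and
apply \eqref{eq:forget} at times $s+1,\dots,t$. Together with \eqref{eq:stay},
this yields
\begin{align}\label{eq:final}
\TV{\mu P_j\cdots P_t-\piG}\le\frac st+Z_s-Z_\infty.
\end{align}
The choice $s=\lceil\sqrt t\,\rceil$, for $t\ge j^2$, proves \eqref{eq:dynamic}.
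\end{proof}

\begin{rmk}\label{rmk:SA}
\begin{enumerate}[(i)]
\item
In place of Proposition~\ref{prp:weights}, the paper \cite{source} quotes from
\cite{osky} that $\cE(\bs,\bt)>0$ whenever $\bs\ne\bt$. Granting this makes the
proposition immediate, with $Z_\infty=|\GS|$. The strict inequality does fail in
a degenerate case that \eqref{eq:pin} allows: if $x\in C$ is isolated and
$q_x=h_x=0$, then $\cE$ does not depend on the spins at $x$. The proof above
includes this case.
\item
The bound \eqref{eq:final} also gives a rate. Let $\Delta$ be the least positive
value of $\cE$. Then $Z_{\beta_s}-Z_\infty\le4^{|V|}s^{-\Delta/\Gamma}$, and
$s=\lceil t^{\Gamma/(\Gamma+\Delta)}\rceil$ shows that the supremum in
\eqref{eq:dynamic} is $O(t^{-\Delta/(\Gamma+\Delta)})$. We do not claim that this
exponent is optimal. For Metropolis chains, polynomial bounds go back to
\cite{mrs}.
\end{enumerate}
\end{rmk}

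\section{Comparisons with earlier proofs}\label{sec:comp}

Table~\ref{tab} lists the steps of \cite{source} that have been replaced. The
summability in \eqref{eq:static} takes up most of the original proof of
Theorem~\ref{thm:SA}. Here it takes one line, and it plays no part in the proof
of \eqref{eq:dynamic}.

\begin{table}[ht]
\centering
\caption{The steps that differ between the two treatments.}\label{tab}
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{p{.18\textwidth}p{.43\textwidth}p{.27\textwidth}}
\hline
Step&In \cite{source}&Here\\
\hline
Convergence&Criteria for weak and strong ergodicity, quoted from
\cite[Theorems~6.8.2 and 6.8.3]{bremaud}&Iteration of \eqref{eq:idea} and
\eqref{eq:forget}\\
Summability&Derivative of the pair measure, its eventual sign, and a split into
three sums&Telescoping of $Z_t$\\
Limit law&Theorem quoted from \cite{osky}&Proposition~\ref{prp:weights}\\
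Mixing time&Triangle inequality for $\rhoTM$ and path coupling, quoted from
\cite[Chapter~14]{lp}&One random map\\
\hline
\end{tabular}
\end{table}

Several ingredients are not new. The coupling by common uniform variables
appears in \cite{dss,source}, and the bound on a difference of hyperbolic
tangents appears in \cite{source}. Section~\ref{sec:mix} merely applies them to
all pairs of configurations at once. The lower bound on the entries of $P_\beta$
is also taken from \cite{source}, and the passage from it to \eqref{eq:forget}
is Doeblin's classical argument. Comparing with a chain started in equilibrium
at a late time is standard, as in \cite{gg}. The difference lies in how that
chain is controlled: by the pointwise inequality behind \eqref{eq:stay}, instead
of a sum of one-step errors.

Monotone invariant measures have been used for other questions about
inhomogeneous chains. With \emph{non-decreasing} measures, Dembo, Huang and Zheng
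\cite{dhz} obtain heat kernel estimates and Moumeni \cite{moumeni} obtains
merging times. The inequality $w_sP_{s+1}\cdots P_t\ge w_t$ can also be read off
from the identity underlying Jarzynski's equality and annealed importance
sampling \cite{jarzynski,neal}, since all the importance weights are at most $1$
in our normalization. We are not aware of an earlier proof of
Theorem~\ref{thm:SA} along these lines.

The fact that \eqref{eq:pin} puts the minimum of $\tilde H$ on the diagonal is
due to \cite{osky}, and averaging a multi-affine function over a face of the
cube is a standard device \cite{bh}. Recently, Fukushima-Kimura and Sakai
\cite{fs} refined the pinning condition and obtained optimal finite-horizon
rates for the SCA under triangular cooling schedules, within the
Freidlin--Wentzell theory of rare transitions. The computation
\eqref{eq:midpoint} is included to make the present proof complete. It may
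overlap with arguments in \cite{osky,fs}, and we claim no priority for it.

\end{document}
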